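# Incremental clustering to minimize a norm of the cluster diameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental clustering, points of a metric space arrive one at a time, and clusters may be merged but never split. We study this model for an arbitrary monotone symmetric norm $N$ of the cluster diameters. Let $\rho=N(1,\dots,1)/N(1,0,\dots,0)\le k$. We show that the worst-case performance ratio of randomized algorithms, as a function of $\rho$, is $(\log\rho)^{1/2+o(1)}$. Every norm admits an algorithm with this ratio that never holds more than $k$ clusters. Conversely, for suitably large $k$ there are ordered norms that force this ratio even when any fixed number of clusters is allowed. For the weak $\ell_2$ norm we show that the ratio lies between two positive powers of $\log\log k$, the lower bound holding for infinitely many $k$. The upper bounds are obtained by a minimax argument, hold against an oblivious adversary, and come with no bound on time or memory.

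## 1. Introduction

The incremental model of Charikar, Chekuri, Feder and Motwani [4] asks for a clustering of a growing point set in which two points, once together, stay together. They obtained a constant performance ratio for the maximum diameter. Charikar and Panigrahy [5] obtained a constant ratio for the sum of diameters using $4k$ clusters, and Fotakis [7] did the same for $k$-median using $O(k)$ clusters. Each algorithm is tailored to its objective. The paper [5] closes with two questions: whether the extra clusters are needed, and which general properties of an objective make incremental clustering possible.

The maximum and the sum are the two extreme monotone symmetric norms of the vector of diameters, so convexity and symmetry are the natural candidates for such properties. Norms of cluster radii have been studied offline by Herold, Kipouridis and Spoerhase [9], who give a constant factor approximation for every ordered norm. Related online problems have been studied with irrevocable clusters [8] and with moving centers [6]. For a general norm in the incremental model, we know of no previous bound better than the ratio $O(\rho)$ implied by [4], and of no super-constant lower bound.

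In this paper we determine how much convexity and symmetry guarantee.

- Every monotone symmetric norm admits a randomized incremental algorithm with at most $k$ clusters and ratio $O(\sqrt{\log\rho}\,(\log\log\rho)^6)$ (Theorem 4.1).
- For every large $\rho$, some $k$ and some ordered norm force ratio $\Omega(\sqrt{\log\rho}/\log\log\rho)$ on every randomized algorithm, with any fixed number of clusters (Theorem 5.1).
- For the weak $\ell_2$ norm, the ratio is $O((\log\log k)^4)$. For infinitely many $k$ it is $\Omega(\sqrt{\log\log k/\log\log\log k})$ (Corollary 4.1 and Theorem 5.2).

Thus the constant ratios of [4,5] do not extend to all norms, and in the worst case extra clusters affect only lower order factors. Our bounds match in terms of $\rho$. In terms of $k$ alone they leave the exponent of $\log k$ between $1/4$ and $1/2$. They concern the worst norm of a given spread, and do not give the constant ratio with $k$ clusters that [5] asks about for the sum.

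Section 2 reduces merging to the task of opening balls, using a variant of the doubling and cluster expansion arguments of [4,5]. Section 3 reduces to inputs drawn from a known distribution. The plan of applying the minimax theorem and then following the posterior of the optimal solution is that of Kesselheim, Molinaro, Patton and Singla [10]. Section 4 adds two ingredients. One is a description of the optimum's radii, of entropy about $\sqrt{\log\rho}$, that is accurate enough for the algorithm. The other is a way to enforce the bound of $k$ clusters exactly. The lower bounds are in Section 5.

### 1.1. Preliminaries

Let $N$ be a norm on $\mathbb R^k$ that is monotone on nonnegative vectors and invariant under permutations. We pad shorter vectors with zeros, and apply $N$ to the $k$ largest entries of longer ones. Then $N$ is subadditive under concatenation. An *ordered norm* is a nonnegative combination of the norms "sum of the $j$ largest entries".

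**Definition 1.1** (norm-diameters). An *input* is a finite metric space whose points arrive in order. The cost of a partition is $N$ applied to the diameters of its parts. OPT is the least cost of a partition into at most $k$ parts.

OPT cannot increase when points are deleted. We assume that points are distinct, since a repeated point can be placed with its copy. Using radii instead of diameters changes our ratios by a factor of at most 2.

**Definition 1.2** (incremental algorithm). When a point arrives, the algorithm learns its distances to the earlier points, places it in a singleton cluster, and may then merge clusters. After these merges it must hold at most $k$ clusters, or at most $m$ if we allow $m\ge k$. It has *ratio* $c$ if its expected cost on every fixed input is at most $c\cdot\mathrm{OPT}$.

**Definition 1.3** (spread). The spread of $N$ is $\rho=N(1,\dots,1)/N(1,0,\dots,0)$.

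We have $1\le\rho\le k$. The same parameter appears in work on online facility location [11].

## 2. Maintaining clusters from balls

We first describe a deterministic structure that performs all the merges. It supports three operations: insert a point; *open* a closed ball $B(c,D)$, where $c$ has arrived and $D$ is an integer power of 4; and *reset*. Open balls stay open.

Each cluster has a *leader* $x$, one of its points, with a *rank* $r(x)$. A reset declares the current leaders to be the *anchors*, replacing any previous anchors. Initially there are none. A cluster, and its leader, is *old* if the cluster contains an anchor, and *new* otherwise.

Leader $x$ *attracts* leader $z\ne x$ if $r(x)\ge r(z)$ and
$$d(x,z)\le 2r(x)\ \text{ when $z$ is old},\qquad d(x,z)\le 4r(x)\ \text{ when $z$ is new}.$$

**Procedure** MAINTAIN-CLUSTERS

1. An inserted point becomes a leader of rank 0. If some leader attracts it, merge it into that leader's cluster.
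2. While some leader $x$ lies in an open ball of radius $D>r(x)$:
   - (a) Set $r(x)=D$.
   - (b) Merge into the cluster of $x$ every cluster whose leader $x$ attracts. The leader remains $x$.

**Lemma 2.1.** *The following hold after every operation.*

- (a) *A leader lying in an open ball of radius $D$ has rank at least $D$.*
- (b) *Distinct leaders satisfy $d(x,z)>2\max(r(x),r(z))$.*
- (c) *No anchor is within distance $r(z)$ of a new leader $z$.*
- (d) *The number of old clusters increases only at resets.*
- (e) *The cost is at most $20$ times the norm of the radii of the open balls.*

**Proof.** Parts (a) and (d) are immediate. We claim that no attraction remains after step 1 or after an iteration of step 2. Raising the rank of $x$, or making a cluster old, creates no attraction except by $x$, and step 2b removes those. This proves the claim and (b).

Suppose $x$ is promoted to rank $D$ and absorbs $z$. If $r(z)=D$, then $z$ did not attract $x$ before the promotion. Hence $d(x,z)>2D$, so $z$ is new and $d(x,z)\le4D$, and so $x$ is old. In every other case $r(z)\le D/4$. Induction now gives three bounds for a cluster of rank $r$.

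- Its anchors are within $3r$ of the leader, because $2r+3r/4\le3r$.
- If it is new, its points are within $6r$ of the leader, because $4r+6r/4\le6r$.
- In all cases its points are within $10r$ of the leader, because $4r+\max(6r,10r/4)\le10r$.

For (c), let an anchor with leader $x$ be within $r(z)$ of $z$. Then $d(x,z)\le3r(x)+r(z)$. If $r(x)\ge r(z)$, then $x$ attracts $z$. Otherwise $r(x)\le r(z)/4$, and $z$ attracts $x$. Both are impossible.

For (e), a leader of rank $r>0$ lies in an open ball of radius exactly $r$. By (b), these balls are distinct for distinct leaders. The cluster has diameter at most $20r$. □

## 3. Reduction to a known input distribution

**Lemma 3.1.** *Suppose that for every finitely supported distribution on inputs with $\mathrm{OPT}\le1$, some incremental algorithm keeps its cost at most $B$ throughout with probability at least $7/8$. Then there is a randomized incremental algorithm with ratio $O(B)$ on all inputs.*

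**Proof.** On a finite set of inputs there are finitely many deterministic algorithms. By the minimax theorem, some randomized algorithm succeeds with probability at least $7/8$ on each input of the set.

A randomized algorithm is specified by a distribution on legal sequences of partitions for each input, subject to consistency under taking prefixes. These specifications form a closed subset of a product of simplices, which is compact. Success with probability at least $7/8$ on a given input is a closed condition. Hence a single algorithm succeeds with this probability on each input with $\mathrm{OPT}\le1$. Let $\mathcal A_L$ be its rescaling to inputs with $\mathrm{OPT}\le L$.

Keep the first $k$ points as singletons. Afterwards let $L$ be the least power of 4 that is at least the current OPT. A *phase* is a maximal interval on which $L$ is constant, and it consists of *attempts*.

An attempt takes one point from each current cluster and feeds these points, followed by the arriving points, to a fresh copy of $\mathcal A_L$. We copy its merges. If its next step would raise its cost above $BL$, we do not copy that step and instead begin another attempt. The input to an attempt is determined before its coins are tossed and has optimum at most $L$. So the number $Z$ of attempts in a phase satisfies $\Pr[Z>j]\le8^{-j}$, and $\mathbf E\,2^Z<3$, whatever happened earlier.

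A cluster of $\mathcal A_L$ represents a union of earlier clusters and newly arrived points. The diameter of this union exceeds that of the cluster by at most twice the largest earlier diameter in it. So an attempt that starts at cost $C$ stays below $BL+2C$. If $C_L$ is the largest cost in a phase and $C'$ is that of the previous phase, then $\mathbf E\,C_L\le3(BL+\mathbf E\,C')$. Since $L$ grows by a factor of at least 4 between phases, $\mathbf E\,C_L\le12BL\le48B\cdot\mathrm{OPT}$. □

## 4. Algorithm using at most $k$ clusters

Normalize $N(1,0,\dots,0)=1$. Fix a finitely supported distribution $P$ on inputs with $\mathrm{OPT}\le1$, and fix an optimal clustering of each complete input. We call its parts the *hidden clusters*.

Let $h=\lceil\log_4\rho\rceil+2$, and let $D_i=4^{1-i}$ for the *levels* $i=1,\dots,h$. The *scale* of a hidden cluster is the smallest $D_i$ that is at least its diameter. The scale of a point is the scale of its hidden cluster. The *histogram* $y$ records the number $y_i$ of hidden clusters of scale $D_i$.

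For $x\in\mathbb Z_{\ge0}^h$, write $\|x\|$ for the norm of the vector with $x_i$ entries equal to $D_i$. This function is monotone and subadditive. A scale is at most four times the diameter plus $D_h$, and $D_h\le1/\rho$. Therefore $\|y\|\le5$.

The algorithm needs a bound on the histogram, and will guess one.

**Definition 4.1** (advice). An *advice scheme* consists of a function $A$ of the input, a fixed vector $b\in\mathbb Z_{\ge0}^h$, and vectors $c(a)\in\mathbb Z_{\ge0}^h$, such that always $y\le\max(b,c(A))$ coordinatewise.

We pay for $b$ once, and for $c(a)$ each time the guess $a$ changes. The number of changes is controlled by the entropy $H$ of $A$, measured with natural logarithms. We analyze an arbitrary scheme first and construct one in Section 4.3. Put
$$R=\lceil64(1+14H)\rceil,\quad \ell=\lceil\ln(256hR)\rceil,\quad \kappa=192\ell,\quad \Lambda=\kappa\lceil\log_2(64h)\rceil=O(\ell^2).$$

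### 4.1. Algorithm details

Let $P_t$ be the posterior after $t$ points, and abbreviate $P_t(A=a)$ to $P_t(a)$. The execution is divided into *runs*. A run starts at a time $\sigma$ and has a guess $a$. Within it we write $Q_t=P_t(\,\cdot\mid A=a)$ and $Q=Q_\sigma$.

For a point $p$ that has arrived, let $u_t(p)$ be the largest scale $D$ such that $Q_t[\mathrm{scale}(p)\ge D]\ge1/16$. Level $i$ is *likely* for $p$ if
$$D_i\ge u_t(p)\quad\text{and}\quad Q_t[\mathrm{scale}(p)=D_i]\ge\frac1{32h}.$$
The likely levels have total probability at least $1/32$.

**Algorithm** FOLLOW-POSTERIOR (on the arrival of point $t$)

1. Insert the point.
2. If $t=1$ or $P_t(a)<P_\sigma(a)/2$, start a new run: set $\sigma=t$, draw $a$ from the law of $A$ under $P_t$, and forget all witnesses and marks.
3. Perform SERVE($p$) for every point $p$ seen so far.
4. If there are $k+1$ clusters, perform OVERFLOW.

**Procedure** SERVE($p$)

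1. Let $i$ be the likely level of smallest scale. If a level-$i$ witness lies within $D_i$ of $p$, return. Otherwise make $p$ a level-$i$ witness.
2. For every likely level $j$, round $Q_t[\mathrm{scale}(p)=D_j]$ down to a power of two $q$, and do the following.
   - (a) If no $(j,q)$-mark lies within $D_j$ of $p$, place one at $p$. With probability $\min(1,\kappa q)$, this mark opens $B(p,4D_j)$.
   - (b) Select the earliest $(j,q)$-mark within $D_j$ of $p$.
3. If no selected mark has opened a ball, open the *fallback* ball $B(p,4D_i)$.

Steps 2 and 3 adapt the usual randomized rounding for online covering; see, for example, [1]. Note that the witnesses, marks and selections do not depend on the coins of step 2a.

For the last procedure, call a leader *crowded* if its hidden cluster contains another leader.

**Procedure** OVERFLOW

1. Reset. Let $S$ be the set of $k+1$ leaders, and let $\nu=\sum_{x\in S}Q_t[x\text{ is crowded}]$.
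2. Choose 16 inputs in the support of $Q_t$ such that at least $8\nu$ points of $S$ are crowded in at least one of them.
3. For each hidden cluster of these inputs that contains two or more points of $S$, open a ball of four times its scale around one of those points.

### 4.2. Analysis

**Lemma 4.1.** *After step 3 of the algorithm, every leader $x$ satisfies $Q_t[\mathrm{scale}(x)>r(x)]<1/16$.*

**Proof.** The point $x$ is within $D_i$ of a level-$i$ witness, where $D_i\ge u_t(x)$. That witness is within $D_j$ of the center of an open ball of radius $4D_j$, for some $D_j\ge D_i$. Thus $x$ lies in the ball, and Lemma 2.1(a) gives $r(x)\ge u_t(x)$. The claim follows from the maximality of $u_t(x)$. □

When analyzing a run, we condition on its initial state and its guess. We write $\Pr_Q$ and $\mathbf E_Q$ for the experiment in which the input is then drawn from $Q$.

The next lemma enforces the bound on the number of clusters. An overflow frees several times as many clusters as the optimum is expected to need for future points.

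**Lemma 4.2.** OVERFLOW *is well defined and leaves at most $k$ clusters. Under $Q$, the expected number of overflows in a run is at most $3/2$.*

**Proof.** By Lemmas 2.1(b) and 4.1, each leader is crowded with some probability $p<1/16$. Among 16 independent samples from $Q_t$, it is crowded at least once with probability $1-(1-p)^{16}\ge8p$. So the choice in step 2 exists. Since there are at most $k$ hidden clusters, $\nu\ge2$.

Form a graph on $S$ by joining two points if they share a hidden cluster in one of the chosen inputs. Call a point of $S$ a *survivor* if it is still a leader after step 3.

Two survivors cannot be adjacent or have a common neighbor. Indeed, let $D$ be the largest scale on such a path. The two survivors are within $2D$ of each other, and one of them has rank at least $4D$, contradicting Lemma 2.1(b). Hence the non-isolated survivors have distinct neighbors that did not survive. At least $8\nu$ points are non-isolated, so at least $4\nu$ leaders disappear. At most $k+1-4\nu$ clusters remain.

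Let $U$ be the number of hidden clusters disjoint from $S$. Uncrowded points of $S$ occupy distinct hidden clusters, so $U$ is at most the number of crowded points. Thus $\mathbf E_{Q_t}U\le\nu$.

Suppose the next overflow occurs in the same run, at time $t'$. By Lemma 2.1(d), there are then at least $4\nu$ new leaders. Let $z$ be one of them. With $Q_{t'}$-probability more than $15/16$, its hidden cluster lies within $r(z)$ of $z$. By Lemma 2.1(b),(c), that cluster then contains no other leader and no point of $S$. Therefore
$$\mathbf E_{Q_{t'}}U\ge\tfrac{15}{16}\cdot4\nu>3\nu.$$
These conditional expectations form a nonnegative martingale under $Q$. By the maximal inequality, another overflow occurs with probability at most $1/3$. The expected number of overflows is at most $\sum_{j\ge0}3^{-j}=3/2$. □

We next relate $Q$ to the true distribution.

**Lemma 4.3.**

- (a) *If $X$ counts events that occur during a run, then $\Pr[X\ge x]\le2\Pr_Q[X\ge x]$ for every $x$.*
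- (b) *The expected number of runs is at most $1+14H$.*

**Proof.** (a) Consider a history of length $t$ during which the run has not ended. By Bayes' rule, its probability under $Q$ is $P_t(a)/P_\sigma(a)\ge1/2$ times its probability under $P_\sigma$. Given the history, the algorithm's coins have the same law in both experiments. Sum over the histories and coin outcomes at which $X$ first reaches $x$.

(b) Pad all inputs with end markers to a common length, and truncate stopping times at that length when evaluating a process. Condition on the start of a run, before its guess is drawn. For each possible value $a'$, the process $M_t^{a'}=P_t(a')/P_\sigma(a')$ is a martingale of mean 1. Let $\tau(a')$ be the first time it is below $1/2$, or $\infty$ if there is none.

Put $\psi(z)=z\ln z-z+1$, which is convex and nonnegative. Given the guess $a$, the expected decrease in the posterior entropy of $A$ during the run is
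$$\sum_{a'}P_\sigma(a')\,\mathbf E\,\psi\big(M^{a'}_{\tau(a)}\big)\ \ge\ \psi(1/2)\sum_{a'}P_\sigma(a')\Pr[\tau(a')\le\tau(a),\ \tau(a')<\infty].$$
The inequality is optional stopping for the submartingale $\psi(M^{a'})$.

Now average over $a$, which has the same law as $a'$ and is independent of it. By symmetry, the right side becomes at least $\frac12\psi(1/2)\Pr[\tau(a)<\infty]$. Since $\psi(1/2)>1/7$, the expected decrease is at least $1/14$ of the probability that another run follows. The decreases telescope to at most $H$. □

Fix a run and a level $i$. Let $w_i=\max(b_i,c_i(a))$, so that $y_i\le w_i$ under $Q$, and let $\mu_i=\mathbf E_Qy_i$. Let $X_i$ count the balls opened by level-$i$ marks in the run, and let $F_i$ count its level-$i$ fallback balls.

**Lemma 4.4.** *We have $\mathbf E_QX_i\le\Lambda\mu_i$. Each of the events $X_i>4\ell\Lambda w_i$ and $F_i>w_i/R$ has $Q$-probability at most $e^{-\ell}$.*

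**Proof.** Distinct $(i,q)$-marks are more than $D_i$ apart. So at most $y_i$ of them lie in hidden clusters of scale $D_i$. Each does so with conditional probability at least $q$ when it is placed. Consequently, at any moment of the run, the expected number of future $(i,q)$-marks is at most $1/q$ times the current conditional expectation of $y_i$.

Each such mark opens a ball with probability at most $\kappa q$, and there are at most $\lceil\log_2(64h)\rceil$ values of $q$. Hence $\mathbf E_QX_i\le\Lambda\mu_i$, and at every moment the expected future increase of $X_i$ is at most $\Lambda w_i$.

The same reasoning shows that the expected number of level-$i$ witnesses is at most $32hw_i$. If $w_i=0$ there is nothing more to prove. Otherwise, by Markov's inequality, each further increase of $X_i$ by $2\Lambda w_i$ has conditional probability at most $1/2$. Applying this $2\ell$ times gives the first tail bound.

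The marks selected by a witness have independent coins, and their values of $q$ sum to at least $1/64$. So the witness opens a fallback ball with probability at most $e^{-\kappa/64}=e^{-3\ell}$. Markov's inequality gives
$$\Pr\nolimits_Q[F_i>w_i/R]\le32hR\,e^{-3\ell}\le e^{-\ell}.\qquad\square$$

**Lemma 4.5.** *With probability at least $7/8$, the cost of* FOLLOW-POSTERIOR *is at all times*
$$O\big(\ell^4\|b\|+\ell^3R\,(1+\mathbf E\|c(A)\|)\big).$$

**Proof.** Index quantities of run $j$ by a superscript. In the following list, items 2–4 refer to the first $R$ runs. Each item fails with probability at most $1/64$.

1. There are at most $R$ runs. This follows from Lemma 4.3(b).
2. There are at most $192R$ overflows. Lemmas 4.2 and 4.3(a) bound their expected number by 3 per run.
3. $\sum_j\|c(a^j)\|\le64R\,\mathbf E\|c(A)\|$. On the event that run $j$ exists, its guess has the same law as $A$.
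4. $X_i^j\le4\ell\Lambda w_i^j$ and $F_i^j\le w_i^j/R$ for all $i,j$. Lemmas 4.3(a) and 4.4 bound the failure probability by $4hRe^{-\ell}$.

It remains to avoid paying for $b$ in every run. Let $J_i$ be the set of those runs, among the first $R$, in which $w_i^j=b_i$. Put $M_i=4\ell\Lambda b_i$. For $j\in J_i$, the variable $\min(X_i^j,M_i)$ has conditional mean at most $2\Lambda\mu_i^j$ at the start of run $j$.

For $\xi\in[0,1]$ we have $\mathbf Ee^\xi\le e^{2\mathbf E\xi}$. Apply this conditionally to the variables $\min(X_i^j,M_i)/M_i$ and use Markov's inequality. Except with probability $he^{-\ell}\le1/256$, we obtain for all $i$
$$\sum_{j\in J_i}\min(X_i^j,M_i)\le4\Lambda\sum_{j\in J_i}\mu_i^j+\ell M_i.\tag{1}$$
(For $b_i=0$, this and (2) below are trivial.) The total failure probability is less than $1/8$. Fix an execution in which nothing fails.

For the analysis only, draw a histogram $y^j$ from the measure $Q$ of each run, independently. For $j\in J_i$ we have $y_i^j\le b_i$. Using $\mathbf Ee^{-\xi}\le e^{-\mathbf E\xi/2}$ for $\xi\in[0,1]$, the inequality
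$$\sum_{j\in J_i}\mu_i^j\le2\sum_jy_i^j+2\ell b_i\tag{2}$$
fails with probability at most $e^{-\ell}$. Since $he^{-\ell}<1$, some choice of the $y^j$ satisfies (2) for all $i$.

By item 4, (1) and (2), the vector $\sum_j(X^j+F^j)$ is coordinatewise at most
$$8\Lambda\sum_jy^j+13\ell^2\Lambda\,b+5\ell\Lambda\sum_jc(a^j).$$
Each $\|y^j\|$ is at most 5. The radii opened by one overflow have norm at most $4\cdot16\cdot5$. Subadditivity, items 1–3 and Lemma 2.1(e) complete the proof. □

### 4.3. Construction of the advice

The vector $b$ will bound the histogram on all but about $\sqrt h$ levels. The advice names the exceptional levels and then locates their values by repeated comparison with a median.

**Lemma 4.6.** *There is an advice scheme with*
$$H=O(\sqrt h\log h),\qquad\|b\|=O(\sqrt h\log h),\qquad\mathbf E\|c(A)\|=O(\log^2h).$$

**Proof.** Suppose that, under some distribution on our histograms, $\Pr[y_i\ge v_i]\ge1/\alpha$ for every $i$. With positive probability, the sum of $\lceil\alpha\ln(2h)\rceil$ independent samples dominates $v$. Hence
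$$\|v\|\le5\lceil\alpha\ln(2h)\rceil.\tag{3}$$

Let $b_i$ be the largest integer with $\Pr[y_i\ge b_i]\ge1/(2\sqrt h)$. Then (3) gives the bound on $\|b\|$. Let $I_1=\{i:y_i>b_i\}$. Each level belongs to $I_1$ with probability less than $1/(2\sqrt h)$. So $\mathbf E|I_1|\le\sqrt h$, and $I_1$ has entropy $O(\sqrt h\log h)$.

Given $I_1,\dots,I_j$ with $I_j\ne\emptyset$, define a vector $v^j$ as follows. For $i\in I_j$, let $v_i^j$ be the largest integer with
$$\Pr[y_i\ge v_i^j\mid I_1,\dots,I_j]\ge1/2.$$
For other $i$, put $v_i^j=0$. Let $I_{j+1}=\{i\in I_j:y_i>v_i^j\}$. The threshold of a surviving level strictly increases and $y_i\le k$, so the process terminates.

Set $A=(I_1,I_2,\dots)$ and $c(A)=\sum_jv^j$. Then $y\le\max(b,c(A))$. Each level survives a stage with conditional probability less than $1/2$, so $\mathbf E|I_j|\le2^{1-j}\sqrt h$.

Given the earlier sets, $I_{j+1}$ is described by $|I_j|$ bits. The later sets therefore add $O(\sqrt h)$ to the entropy. The expected number of nonempty stages is $O(\log h)$, and each has $\|v^j\|=O(\log h)$ by (3). □

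For this scheme, $R=O(\sqrt h\log h)$ and $\ell=O(\log h)$. Lemma 4.5 gives cost $O(\sqrt h\log^6h)$, uniformly over $P$. Lemma 3.1 now yields our main upper bound.

**Theorem 4.1.** *For every $k$ and every monotone symmetric norm of spread at most $\rho$, where $\rho\ge16$, there is a randomized incremental algorithm with at most $k$ clusters and ratio $O(\sqrt{\log\rho}\,(\log\log\rho)^6)$.*

Some norms need no advice. The *weak $\ell_2$ norm* of $r_1\ge r_2\ge\dots\ge0$ is $\max_j(r_1+\dots+r_j)/\sqrt j$.

**Corollary 4.1.** *For the weak $\ell_2$ norm, there is a randomized incremental algorithm with at most $k$ clusters and ratio $O((\log\log k)^4)$.*

**Proof.** The bound $\|y\|\le5$ implies $y_i\le b_i:=25/D_i^2$. The $j$th largest entry of the vector described by $b$ is $O(1/\sqrt j)$, so $\|b\|=O(1)$. Take $A$ constant and $c=0$, and apply Lemmas 4.5 and 3.1. □

## 5. Lower bounds

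In this section the algorithm may hold $m$ clusters, where $m\ge k$ is arbitrary but fixed in advance. Both constructions are ultrametrics made of *clouds* of $m+1$ equidistant points. Two points of every cloud must share a cluster, so every cloud must be paid for at some scale. The use of tree levels to encode budgets for different radii follows the work on non-uniform $k$-center [3].

### 5.1. Ordered norms

We encode a set cover instance in which the sets are scales. An ordinary online set cover argument does not suffice, because merging lets the algorithm abandon a fine scale for a coarser one. We therefore give each candidate solution a fine copy and a coarse copy. The algorithm must either keep many fine copies or commit to a coarse one.

Fix an integer $n\ge2$, and put
$$T=4n,\qquad s=\lfloor T\log_2T\rfloor+1,\qquad\Gamma=ns,\qquad g=16\Gamma,\qquad h=2g.$$

**Lemma 5.1.** *There are nonempty sets $A_\sigma\subseteq[g]$ of size at most $s$, indexed by the strings $\sigma\in[T]^T$, such that any $n$ of them with distinct indices have a union of size at least $\Gamma/2$.*

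**Proof.** Form each set from $s$ independent uniform choices. Among the $\Gamma$ choices for $n$ fixed indices, each repeats an earlier one with conditional probability at most $1/16$. At least half of them do so with probability at most $2^\Gamma16^{-\Gamma/2}=2^{-\Gamma}$. There are at most $T^{Tn}<2^\Gamma$ choices of indices. □

*The norm.* Let $G=\Gamma Th2^h$, $K_i=G^{i-1}$, $k=K_{h+1}$ and $D_i=\Gamma^{-i}$. Define the ordered norm
$$N(r)=\sum_{i=1}^{h+1}\Gamma^i\cdot(\text{average of the }K_i\text{ largest entries of }r).$$
Its spread is at most $2\Gamma^h$. For $i\le h$, let $c_i$ count the entries equal to $D_i$. Call level $i$ *open* if $c_i\ge K_i$. We use three facts.

- (N1) $N(r)$ is at least the number of open levels.
- (N2) If some entry is 1, or some $c_i\ge K_{i+1}$, then $N(r)\ge\Gamma$.
- (N3) A vector of at most $K_{i+1}/\Gamma$ entries, each at most $D_i$, has norm at most 4.

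The first two are immediate. For (N3), term $j\le i$ is at most $\Gamma^{j-i}$, and term $j>i$ is at most $(\Gamma/G)^{j-i-1}$.

*The input.* For $e\subseteq[h]$, a *job of type $e$* is a point set with nested partitions at levels $1,\dots,h$. The level-$i$ partition has equal parts, and their number is
$$n_i(e)=\begin{cases}hK_i&\text{if }i\in e,\\hK_{i+1}&\text{otherwise.}\end{cases}$$
This is possible because $n_i(e)$ divides $n_{i+1}(e)$. The level-$h$ parts are clouds. Two distinct points are at distance $D_i$ if $i$ is the largest level at which they share a part. They are at distance 1 if they share no part, and in particular if they belong to different jobs.

Call levels $1,\dots,g$ *coarse* and the others *fine*. Put $Y_\sigma=A_\sigma\cup(g+A_\sigma)$. Choose $\pi\in[T]^T$ uniformly at random. A string is *alive* in round $t$ if it agrees with $\pi$ in its first $t-1$ positions. In round $t=1,\dots,T$, we present one job of every type $e$ that meets $Y_\sigma$ for all alive $\sigma$.

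**Lemma 5.2.** $\mathrm{OPT}\le8s$.

**Proof.** Every presented type $e$ meets $Y_\pi$. Cluster the job by its partition at a level of $e\cap Y_\pi$. There are at most $T2^h$ jobs, so level $i$ contributes at most $T2^hhK_i=K_{i+1}/\Gamma$ clusters. The total is at most $k$. At most $2s$ levels are used, and (N3) applies to each. □

The *height* of a cloud is the largest diameter of a cluster of the algorithm that meets it. Heights never decrease. When the cost is below $\Gamma$, every height is one of $D_1,\dots,D_h$.

**Lemma 5.3.** *Suppose the cost is below $\Gamma$, and let $O$ be the set of open levels. If $i\notin e\cap O$, then less than a $1/h$ fraction of the clouds in a completed job of type $e$ have height $D_i$.*

**Proof.** A cluster of diameter $D_i$ lies in one level-$i$ part. The fraction is therefore at most $c_i/n_i(e)$. If $i\notin e$, then $c_i<K_{i+1}$ by (N2). If $i\notin O$, then $c_i<K_i$. In either case $c_i/n_i(e)<1/h$. □

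Let $O_t$ be the set of open levels after round $t$, and let
$$\mathcal D_t=\{\sigma\text{ alive in round }t:\ g+A_\sigma\subseteq O_t\}.$$
Call round $t$ *good* if it ends with cost below $\Gamma/2$ and no string in $\mathcal D_t$ agrees with $\pi$ at position $t$.

**Lemma 5.4.** *If at least $n$ rounds are good, the final cost is at least $\Gamma/2$.*

**Proof.** Suppose not, and let $Z=O_T$. By (N1), $|Z|<\Gamma/2$. For a good round $t$, consider the type
$$e=\{\text{fine levels outside }O_t\}\cup\{\text{coarse levels outside }Z\}.$$

Suppose a job of this type was presented in round $t$. By Lemma 5.3, less than half of its clouds have fine height after that round. Thus more than half have coarse height, and this remains true to the end. But Lemma 5.3, applied at the end, says that less than half have coarse height.

Hence no such job was presented, and some alive $\sigma_t$ has $Y_{\sigma_t}\cap e=\emptyset$. This means that $\sigma_t\in\mathcal D_t$ and $A_{\sigma_t}\subseteq Z$. Since the round is good, $\sigma_t$ first differs from $\pi$ at position $t$. Different good rounds therefore give different strings, and Lemma 5.1 gives $|Z|\ge\Gamma/2$, a contradiction. □

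**Theorem 5.1.** *For every sufficiently large $\rho$, there are $k$ and an ordered norm of spread at most $\rho$ for which every randomized incremental algorithm, with any fixed number of clusters, has ratio*
$$\Omega\big(\sqrt{\log\rho}/\log\log\rho\big).$$
*For these instances the ratio is also $\Omega((\log k)^{1/4}/\sqrt{\log\log k})$.*

**Proof.** Suppose the expected cost after every round is at most $\Gamma/8$. Then each round ends with cost at least $\Gamma/2$ with probability at most $1/4$.

If round $t$ ends with smaller cost, then $|\mathcal D_t|<n$ by (N1) and Lemma 5.1. The symbol $\pi_t$ is independent of everything seen so far. It matches a string of $\mathcal D_t$ with probability at most $n/T=1/4$. So each round is good with probability at least $1/2$.

The expected number of rounds that are not good is at most $2n$. By Markov's inequality, at least $n$ rounds are good with probability at least $1/3$. By Lemma 5.4, the final cost is then at least $\Gamma/2$. This contradicts the bound of $1/4$ above.

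Some round therefore ends with expected cost above $\Gamma/8$, and Lemma 5.2 shows that the ratio exceeds $n/64$. Finally, $h=\Theta(n^2\log n)$. The logarithm of the spread is $O(n^2\log^2n)$, and $\log k=\Theta(n^4\log^2n)$. Choose $n$ as large as the given $\rho$ permits. □

### 5.2. The weak $\ell_2$ norm

The norm in Section 5.1 was built for the proof. A constant ratio is also impossible for a standard norm. The argument adapts the shrinking sets of machines used by Azar, Naor and Rom [2].

**Theorem 5.2.** *For the weak $\ell_2$ norm and infinitely many $k$, every randomized incremental algorithm with any fixed number of clusters has ratio $\Omega(\sqrt{\log\log k/\log\log\log k})$.*

**Proof.** Let $q\ge2$ be a power of two. Put $g=q^{2q}$, $b=2g$ and $k=2q4^b$. Let $S_1=[g]$. For $t=1,\dots,q$, let $S_{t+1}$ be a uniformly random subset of $S_t$ of size $|S_t|/q^2$. Write $S_{q+1}=\{i^*\}$.

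In round $t$, present $4^i$ jobs of type $i$ for each $i\in S_t$. Such a job consists of $4^{b-i}/(q|S_{t+1}|)$ clouds, an integer that is at least 2. Distances are $2^{-b}$ within a cloud, $2^{-i}$ between clouds of a type-$i$ job, and $q$ between jobs.

An offline solution makes each round-$t$ job with $i\notin S_{t+1}$ a single cluster, and makes each remaining cloud a cluster. It has at most $4^i$ clusters of diameter $2^{-i}$ for every $i\le b$, hence at most $k$ in all. Its $j$th largest diameter is at most $\sqrt{4/(3j)}$. So $\mathrm{OPT}\le3$.

Call a job *joined* if some cluster meets two of its clouds. Let $u_{t,i}$ be the fraction of the round-$t$ jobs of type $i$ that are not joined at the end of round $t$. Let $\bar u_t$ be its average over $i\in S_t$. Write $C_t$ for the cost after round $t$. We claim that
$$C_t\ge\sqrt q\,\bar u_t,\qquad C_q\ge\frac1{\sqrt q}\sum_{t=1}^q(1-u_{t,i^*}).\tag{4}$$

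Each inequality is clear if some cluster meets two jobs at the time in question. Otherwise, every cloud of an unjoined job contains a cluster of diameter $2^{-b}$. After round $t$ there are at least $4^bq\bar u_t$ of these, giving $C_t\ge\sqrt{q\bar u_t}$. Every joined job of type $i^*$ contains a cluster of diameter $2^{-i^*}$ from then on, giving $C_q\ge\sqrt{\sum_t(1-u_{t,i^*})}$. Both counts used are at most $k$, and (4) follows.

Given everything up to the end of round $t$, the index $i^*$ is uniform on $S_t$. Thus $\mathbf Eu_{t,i^*}=\mathbf E\bar u_t$. If some $\mathbf E\bar u_t\ge1/2$, use the first inequality of (4), and otherwise use the second. In both cases some round ends with expected cost at least $\sqrt q/2$. Since $\log\log k=\Theta(q\log q)$, the theorem follows. □

Theorems 4.1 and 5.1 together show that the worst-case randomized ratio over all $k$ and all norms of spread at most $\rho$ is $(\log\rho)^{1/2+o(1)}$. It remains open to find the exponent in terms of $k$ alone, to attain the upper bound efficiently or deterministically, and to characterize the individual norms that admit a constant ratio.
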